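\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Risk}{\mathrm{Risk}_n}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\begin{document}

\title{\bf Variance Functions of Bounded Variation under Correlated Errors: Minimax Rates and the Price of an Unknown Constant Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A process $Z=\mu+\sigma X$ is observed once, at $n$ equally spaced points of the unit interval. The error $X$ is stationary and Gaussian, with a known, positive spectral density that has a regular tail of order $|\omega|^{-1-\alpha}$, $0<\alpha<2$. The function $\sigma$ is bounded above and below and has bounded variation, so it may jump. When the mean is unknown and of bounded variation, we show that the minimax integrated MSE has exact order $n^{-2/3}+n^{-(2-\alpha)/2}$. The lower bound already holds for constant means. When the mean is known, the order is $n^{-2/3}+n^{-(2-\alpha)(1+\alpha)/(2+\alpha)}$, up to logarithmic factors if $\alpha\ge1$. Thus, for $\alpha>2/3$, not knowing a single constant costs a power of $n$. For exponential correlation it changes the exponent from $2/3$ to $1/2$.
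\end{abstract}

\section{Introduction}

The variability of a spatial process can change abruptly, for instance where a transect crosses from one soil type to another. Kim and Zhu (2016) estimate a variance function from one realization with correlated errors by smoothing squared differences. Their theory assumes a variance function of smoothness at least two. Their simulation goes further. It sets the mean to zero, uses exponential correlation, and measures the integrated squared error for a sine curve and for a step function.

We ask how well any method can do in this setting. The natural class containing both test functions is that of functions of bounded variation. With independent errors the minimax exponent for this class is $2/3$, whether or not the mean is known. We show that both parts of this statement fail for correlated Gaussian errors with a known variogram of order $|t|^\alpha$, under the spectral condition (\ref{eq:spec}) below. The orders of the minimax risk are as follows, where $\kappa=(2-\alpha)(1+\alpha)/(2+\alpha)$ and a star means up to logarithmic factors.
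\begin{center}
\begin{tabular}{l|cccc}
 & $\alpha\le 2/3$ & $2/3<\alpha<1$ & $\alpha=1$ & $1<\alpha<2$\\ \hline
known mean & $n^{-2/3}$ & $n^{-2/3}$ & $n^{-2/3}$ $(*)$ & $n^{-\kappa}$ $(*)$\\
unknown constant mean & $n^{-2/3}$ & $n^{-(2-\alpha)/2}$ & $n^{-1/2}$ & $n^{-(2-\alpha)/2}$
\end{tabular}
\end{center}
The second row is unchanged if the mean is allowed to have bounded variation.

The new rates arise because $\sigma$ acts as its own nuisance parameter. A small, rapid oscillation of $\sigma$ adds to $Z$ a term that looks like extra error. On a short window it can conceal a change in the level of $\sigma$ from every estimator of the local variogram. If the mean is known, the change can still be seen in another way, because $(Z-\mu)/\sigma$ must be continuous. An unknown constant mean removes this second source of information.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:theory} defines two difference-based estimators and derives the upper and lower bounds. Section~\ref{sec:prior} constructs the prior behind the lower bounds, and Section~\ref{sec:summary} concludes.

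\section{Related Work}\label{sec:related}

For independent errors, Hall and Carroll (1989), Brown and Levine (2007) and Wang et al.\ (2008) studied variance functions in H\"older classes. The last paper shows that a very rough mean can imitate noise, while a mean of smoothness at least $1/4$ has no effect on the rate. The rate $n^{-2/3}$ for regression functions of bounded variation is classical (Mammen and van de Geer, 1997; Donoho and Johnstone, 1998). The result closest to ours is that of Madrid Padilla (2022). He attains this rate for the variance, up to logarithms, when the errors are independent and both mean and variance have bounded variation.

For a correlated process multiplied by an unknown function, Anderes and Stein (2011) proposed local likelihood, and Kim and Zhu (2016) bounded the pointwise risk of a kernel estimator of the local variogram. Munk and Schmidt-Hieber (2010) gave lower bounds for a modulated Brownian motion observed with noise, when the variance function is at least Lipschitz. We know of no earlier minimax result for bounded variation in this model.

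We borrow several tools. The cosine transform of increments is used by Todorov and Tauchen (2012). Jacod and Rei\ss\ (2014) showed that small jumps can imitate a Gaussian variance, and Lemma~\ref{lem:mask} is a version of their construction. Liu (2026) uses jumps to hide a shift in spot variance. In those models the jumps are a separate additive component. Here the imitation must be carried out by $\sigma$ itself, so it is multiplied by the unobserved path of $X$, and it also alters the variance that it is meant to hide. We handle the product by a discrete form of the paraproduct of Bony (1981), and hide both side effects with two branching random walks.

\section{Data Model and Definition}\label{sec:model}

We observe
\begin{equation}\label{eq:model}
Z_i=\mu_i+\sigma_iX_i,\qquad i=1,\dots,n,
\end{equation}
where a subscript $i$ denotes the value at $s_i=(2i-1)/(2n)$. The process $X$ is centered, stationary and Gaussian, with variance one and correlation function $\rho$. Its spectral density $f$ is continuous and positive, and
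\begin{equation}\label{eq:spec}
f(\omega)=c_f|\omega|^{-1-\alpha}\{1+O(|\omega|^{-1})\}\quad\text{as }|\omega|\to\infty,\qquad 0<\alpha<2 .
\end{equation}
This covers the exponential and spherical models ($\alpha=1$) and the Mat\'ern model with smoothness $\alpha/2$. Put $H=\alpha/2$. Then $1-\rho(t)\asymp|t|^{2H}$ for $|t|\le1$, and $E\sup_{[0,1]}X^2<\infty$.

We take $f$ as known, as in the oracle comparison of Kim and Zhu. Some such assumption is needed, since variance and range cannot be separated on a fixed domain (Zhang, 2004).

\begin{definition}
Fix a known $L\ge2$, and let $V(g)=\sum_{i<n}|g_{i+1}-g_i|$. Set
\[
\mathcal S=\{\sigma: L^{-1}\le\sigma_i\le L,\ V(\sigma)\le L\},\qquad
\mathcal M=\{\mu:|\mu_i|\le L,\ V(\mu)\le L\}.
\]
Let $\mathcal M_0$ be the set of constant means with value in $[-L,L]$.
\end{definition}

\begin{definition}
Let $\langle g,g'\rangle_n=n^{-1}\sum_i g_ig_i'$, with norm $\|\cdot\|_n$. For a set $\mathcal A$ of means,
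\[
\Risk(\mathcal A)=\inf_{\hat\sigma}\ \sup_{\mu\in\mathcal A,\,\sigma\in\mathcal S}E\|\hat\sigma-\sigma\|_n^2 ,
\]
where the infimum is over all estimators.
\end{definition}

This loss is the DMSE of Kim and Zhu, and $\mathcal S$ contains both of their test functions if $L\ge9$. A known mean can be subtracted, so that case is $\mathcal A=\{0\}$. Throughout, $n$ is large, and $c,C$ are positive constants that may depend on $f$ and $L$.

\section{Theoretical Results}\label{sec:theory}

\subsection{Estimators from second differences}

Let $\Delta Z_i=Z_{i-1}-2Z_i+Z_{i+1}$ and
\[
\gamma_n^2=\mathrm{var}(\Delta X_i)=16\int\sin^4(\omega/2n)f(\omega)\,d\omega\asymp n^{-2H}.
\]
Set $Y_i=\cos(\Delta Z_i/\gamma_n)$ for $1<i<n$, and $Y_1=Y_n=0$. Where $\mu$ and $\sigma$ are constant, $EY_i=m(\sigma_i)$ with $m(t)=e^{-t^2/2}$. Both estimators minimize $\|Y-m(\tilde\sigma)\|_n$.
\begin{itemize}
\item[A.] For an unknown mean, $\hat\sigma^A$ minimizes over $\tilde\sigma\in\mathcal S$.
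\item[B.] For $\mu=0$, $\hat\sigma^B$ minimizes over those $\tilde\sigma\in\mathcal S$ for which $Z/\tilde\sigma$ lies in
\[
\mathcal H=\{x\in\mathbb R^n:|x_i-x_j|\le A_n|s_i-s_j|^H\text{ for all }i,j\}.
\]
If there is no such $\tilde\sigma$, put $\hat\sigma^B=1$.
\end{itemize}
Here $A_n=A\sqrt{\log n}$, with $A$ so large that a union bound gives $P(X\notin\mathcal H)\le1/n$.

\begin{remark}
Squared differences cannot replace the bounded transform. Take $\mu=0$ and the step function $\sigma=1+\mathbf 1_{(1/3,1]}$ of Kim and Zhu. The quantity $(Z_{i+1}-Z_i)^2/\{2-2\rho(1/n)\}$ has expectation of order $n^\alpha$ at the jump and at most $4$ elsewhere. Smooth it with a continuous, compactly supported kernel and a bandwidth $\lambda$ such that $\lambda\to0$ and $n\lambda\to\infty$. For $\alpha\ge1$, the resulting estimator of $\sigma^2$ has bias of order $n^{\alpha-1}/\lambda$ on an interval of length $c\lambda$. Its integrated squared bias is at least $cn^{2\alpha-2}/\lambda$, which diverges.
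\end{remark}

\subsection{Upper bounds}

Recall that $\kappa=(2-\alpha)(1+\alpha)/(2+\alpha)=(1-H)(1+2H)/(1+H)$.

\begin{theorem}\label{thm:upper}
Assume (\ref{eq:model}) and (\ref{eq:spec}). Uniformly in $\sigma\in\mathcal S$,
\begin{align*}
E\|\hat\sigma^A-\sigma\|_n^2&\le C\{n^{-2/3}+n^{-(2-\alpha)/2}\}&&\text{for all }\mu\in\mathcal M,\\
E\|\hat\sigma^B-\sigma\|_n^2&\le C\{n^{-2/3}+n^{-\kappa}(\log n)^{1/(2+\alpha)}\}&&\text{for }\mu=0 .
\end{align*}
\end{theorem}

\begin{proof}
Put $e_i=\Delta X_i/\gamma_n$ and $\varepsilon_i=\cos(\sigma_ie_i)-m(\sigma_i)$, and define $\beta$ by $Y=m(\sigma)+\varepsilon+\beta$. We have
\[
\Delta Z_i-\sigma_i\Delta X_i=\Delta\mu_i+(\sigma_{i-1}-\sigma_i)X_{i-1}+(\sigma_{i+1}-\sigma_i)X_{i+1}.
\]
Hence $|\beta_1|,|\beta_n|\le1$, and for the other indices
\begin{equation}\label{eq:beta}
|\beta_i|\le Cn^H\{|\Delta\mu_i|+V_i\max(|X_{i-1}|,|X_{i+1}|)\},
\end{equation}
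where $V_i=|\sigma_{i-1}-\sigma_i|+|\sigma_{i+1}-\sigma_i|$ and $\sum_iV_i\le2L$.

The sequence $(e_i)$ has spectral density
\[
16\gamma_n^{-2}\sin^4(\lambda/2)\sum_k nf\{n(\lambda+2\pi k)\}\le C,\qquad|\lambda|\le\pi ,
\]
so its covariance matrix has bounded operator norm. For fixed $d$, the variable $\langle\varepsilon,d\rangle_n$ is therefore a centered function of a standard normal vector with Lipschitz constant $Cn^{-1/2}\|d\|_n$. By Gaussian concentration it is sub-Gaussian with that parameter.

Let $\mathcal D=\{d:\|d\|_\infty\le1,\ V(d)\le2L\}$. Its metric entropy in $\|\cdot\|_n$ at radius $u$ is at most $C/u$ (van der Vaart and Wellner, 1996, Theorem 2.7.5, applied to the two monotone parts). With $t_n=n^{-1/3}$, Dudley's bound shows that
\[
T=t_n^{-1}\sup\{\langle\varepsilon,d\rangle_n:d\in\mathcal D,\ \|d\|_n\le t_n\}
\]
satisfies $ET^2\le C/(nt_n)=Ct_n^2$. Since $\mathcal D$ is convex and contains $0$, we have $\langle\varepsilon,d\rangle_n\le T(\|d\|_n+t_n)$ on all of $\mathcal D$.

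Now let $d=m(\hat\sigma)-m(\sigma)\in\mathcal D$, and note that $|d_i|\asymp|\hat\sigma_i-\sigma_i|$. Whenever the true $\sigma$ is feasible, $\|d\|_n^2\le2\langle\varepsilon+\beta,d\rangle_n$. It follows that
\begin{equation}\label{eq:basic}
\|d\|_n^2\le C(T^2+t_n^2)+4\langle\beta,d\rangle_n .
\end{equation}

A. By (\ref{eq:beta}) and $|d_i|\le1$, we have $E|\langle\beta,d\rangle_n|\le Cn^{H-1}$. This proves the first bound.

B. The event $X\notin\mathcal H$ contributes at most $C/n$ to the risk. On its complement $\sigma$ is feasible. Put $g=Z/\hat\sigma^B-X$, so that $|g_i|\asymp|X_i||d_i|$. Since $|X_{i\pm1}|\le|X_i|+A_nn^{-H}$, (\ref{eq:beta}) gives
\[
\langle\beta,d\rangle_n\le Cn^{H-1}\|g\|_\infty+CA_n/n .
\]
The vector $g$ is a difference of two elements of $\mathcal H$. Averaging it over about $nt$ consecutive points gives, for $1/n\le t\le1$,
\begin{equation}\label{eq:interp}
\|g\|_\infty\le C\{t^{-1/2}\|X\|_\infty\|d\|_n+A_nt^H\}.
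\end{equation}
Insert these bounds in (\ref{eq:basic}) and absorb the term linear in $\|d\|_n$. The risk is then at most
\[
C\{n^{-2/3}+n^{2H-2}/t+A_nn^{H-1}t^H\}.
\]
The choice $t^{1+H}=n^{H-1}/A_n$ proves the second bound.
\end{proof}

\subsection{Lower bounds}

Let $\Sigma$ be the covariance matrix of $(X_i)$. For a function $g$, let $\|g\|_*$ be the Euclidean norm of $\Sigma^{-1/2}(g_i)_{i\le n}$. The following lemma is proved in the Supplementary Material.

\begin{lemma}\label{lem:gauss}
(a) Let $g$ be a random $C^2$ function that vanishes outside a fixed interval of length $l$. If $0<r\le1$ and $E|g^{(k)}(s)|^2\le B^2r^{-2k}$ for all $s$ and $k=0,2$, then $E\|g\|_*^2\le Clr^{-1-2H}B^2$.

(b) If $(X_i,F_i)_{i\le n}$ is a centered Gaussian vector, then the total variation distance between the laws of $(X_i)$ and $(X_i+F_i)$ is at most $C(E\|F\|_*^2)^{1/2}$.
\end{lemma}

Fix a smooth $b_0:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. The main step is to hide a bump $b(s)=b_0\{(s-1/2)/h\}$ of height proportional to $\delta$. We treat two cases together, with a small constant $c_1$.
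\begin{itemize}
\item[A.] $0<\alpha<2$, $\mu\in\mathcal M_0$, $\delta=1$ and $h=c_1n^{H-1}$.
\item[B.] $1<\alpha<2$, $\mu=0$, $\delta=h^H$ and $h^{1+H}=c_1n^{H-1}(\log n)^{-1/2}$.
\end{itemize}

\begin{proposition}\label{prop:hide}
In each case there are constants $c_1,\tau_0,c>0$ and, for each large $n$, a prior for $(\mu,\sigma,\tau)$, with $\tau$ real, that has the following property. For every statistic $\hat\tau$,
\[
P\big(\sigma\in\mathcal S,\ \ \|\sigma-1-\delta\tau b\|_\infty\le\delta\tau_0/4,\ \ |\hat\tau-\tau|\ge\tau_0/2\big)\ge c .
\]
\end{proposition}

The proof occupies Section~\ref{sec:prior}.

\begin{theorem}\label{thm:lower}
Under (\ref{eq:model}) and (\ref{eq:spec}),
\begin{align*}
\Risk(\mathcal M_0)&\ge c\{n^{-2/3}+n^{-(2-\alpha)/2}\},\\
\Risk(\{0\})&\ge c\{n^{-2/3}+n^{-\kappa}(\log n)^{-(1+\alpha)/(2+\alpha)}\}.
\end{align*}
\end{theorem}

\begin{proof}
We first prove $\Risk(\{0\})\ge cn^{-2/3}$. Divide $[0,1]$ into $1/l=\lceil n^{1/3}\rceil$ equal intervals. On each one, either add or do not add to $\sigma=1$ a rescaled copy $g$ of $b_0$ with height $c_2l$. For small $c_2$ all these functions lie in $\mathcal S$. Two neighboring hypotheses are as far apart as the laws of $X$ and $X+gX$.

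Let $e_\omega(s)=e^{i\omega s}$. On the design, $e_\omega=\pm e_{\omega'}$ for some $|\omega'|\le\min(|\omega|,\pi n)$. Lemma~\ref{lem:gauss}(a) with $1/r=1/l+|\omega'|$ gives
\begin{align*}
E\|gX\|_*^2=\int\|ge_\omega\|_*^2f(\omega)\,d\omega
&\le Cc_2^2l^3\int\{l^{-1}+\min(|\omega|,\pi n)\}^{1+\alpha}f(\omega)\,d\omega\\
&\le Cc_2^2(l^{2-\alpha}+nl^3)\le Cc_2^2 .
\end{align*}
For small $c_2$, part (b) puts neighbors within total variation distance $1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives a risk of at least $cl^2$.

Next, given $\hat\sigma$, let $1+\delta\hat\tau$ be its average over the design points with $|s_i-1/2|\le h/2$. On the event in Proposition~\ref{prop:hide}, this average differs from that of $\sigma$ by at least $\delta\tau_0/4$. Hence the risk is at least $ch\delta^2$. In Cases A and B this is the second term of the first and second bound, respectively. For $\alpha\le1$ we have $\kappa\ge2/3$, so Case B is not needed.
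\end{proof}

\subsection{Asymptotic result}

Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} gives the main result.

\begin{theorem}\label{thm:main}
Assume (\ref{eq:model}) and (\ref{eq:spec}). For every $\mathcal A$ with $\mathcal M_0\subset\mathcal A\subset\mathcal M$,
\[
\Risk(\mathcal A)\asymp n^{-2/3}+n^{-(2-\alpha)/2}.
\]
For a known mean, $\Risk(\{0\})\asymp n^{-2/3}$ if $\alpha<1$. If $\alpha\ge1$, then
\[
cn^{-\kappa}(\log n)^{-(1+\alpha)/(2+\alpha)}\le\Risk(\{0\})\le Cn^{-\kappa}(\log n)^{1/(2+\alpha)} .
\]
\end{theorem}

The contrast is sharper at a single location. With independent errors, no estimator of $\sigma_i$ is uniformly consistent over $\mathcal S$, because $\sigma$ can be changed at $s_i$ alone. Correlation removes this obstacle if the mean is known, but not if it is an unknown constant.

\begin{corollary}
Assume (\ref{eq:model}) and (\ref{eq:spec}), and let $\kappa'=\alpha(2-\alpha)/(4+2\alpha)$.

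(a) If $\mu=0$, then $\hat\sigma^B_i-\sigma_i\to0$ in probability, uniformly in $i$ and $\sigma\in\mathcal S$. If also $\alpha>1$, the error is uniformly $O_P\{n^{-\kappa'}(\log n)^{1/(2+\alpha)}\}$, and no estimator has error uniformly $o_P\{n^{-\kappa'}(\log n)^{-\alpha/(4+2\alpha)}\}$.

(b) No estimator of $\sigma_{\lceil n/2\rceil}$ is uniformly consistent over $\mathcal M_0\times\mathcal S$.
\end{corollary}

\begin{proof}
In the proof of Theorem~\ref{thm:upper}, $|\hat\sigma_i^B-\sigma_i|\le L\|g\|_\infty/|X_i|$, and $1/|X_i|=O_P(1)$. Use (\ref{eq:interp}) and the bound on $\|d\|_n$. Taking $t$ to be a small negative power of $n$ gives consistency. For $\alpha>1$, the choice $t^{1+H}=n^{H-1}/A_n$ gives $\|g\|_\infty=O_P(A_nt^H)$, which is the stated rate. Both negative statements follow from Proposition~\ref{prop:hide} with $1+\delta\hat\tau=\hat\sigma_{\lceil n/2\rceil}$.
\end{proof}

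\section{Construction of the Prior}\label{sec:prior}

We now prove Proposition~\ref{prop:hide}. Let $\tau_0\le1/8$. Until the last step, the constants $c,C$ do not depend on $\tau_0$ or $c_1$.

\subsection{A multiscale form of the errors}

Let $\psi\ge0$ be smooth and supported in $[-1/2,1/2]$, with $\psi(0)>0$. Let $W$ be Gaussian white noise on $\mathbb R\times(0,1]$, and put
\begin{equation}\label{eq:ref}
X^\circ(s)=\int_0^1\!\!\int_{\mathbb R}t^{H-1}\psi\{(s-u)/t\}\,W(du,dt).
\end{equation}
Its spectral density is $(2\pi)^{-1}\int_0^1t^{2H}|\hat\psi(t\omega)|^2dt$. After multiplying $\psi$ by a constant, this density satisfies (\ref{eq:spec}) with the same $c_f$.

We use the following criterion (Skorokhod and Yadrenko, 1973; Stein, 2004, Theorem A.1). Suppose that two spectral densities satisfy $f_0(\omega)\asymp|\omega|^{-a}$ at infinity for some $a>1$, and that $(f_1/f_0-1)^2$ is integrable near infinity. Then the two centered Gaussian laws are equivalent on bounded intervals.

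Thus $X$ and $X^\circ$ have equivalent laws on $[0,1]$. Constants lie in the Cameron--Martin space of $X^\circ$ on $[0,1]$, so we may also add an independent $\xi_0\sim N(0,1)$. The density between these laws does not depend on $n$ or on the prior. A probability that is bounded below under one law is therefore bounded below under the other. From now on we take $X=\xi_0+X^\circ$. Lemma~\ref{lem:gauss} still holds, because adding $\xi_0$ only increases $\Sigma$.

Choose $r_0=2^J/n$ with $J$ an integer and $h\sqrt\delta/2<r_0\le h\sqrt\delta$. The \emph{levels} are $r=r_0,r_0/2,\dots,1/n$. A \emph{cell} of level $r$ is an interval $Q=[kr,(k+1)r)$, $k\in\mathbb Z$, with midpoint $t_Q$.

For $r>1/n$, expand the part of (\ref{eq:ref}) over $Q\times(r/2,r]$ in products of Legendre polynomials, ordered by degree. This part becomes $\sum_{j\ge1}\xi_{Qj}\phi_{Qj}$, where the $\xi_{Qj}$ are independent $N(0,1)$ and
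\[
\phi_{Qj}(s)=r^H\phi_j\{(s-t_Q)/r\}.
\]
Each $\phi_j$ vanishes outside $[-1,1]$. Since the kernel is smooth, $\|\phi_j\|_{C^2}$ decays faster than any power of $j$.

The part of (\ref{eq:ref}) with $t\le1/n$ has independent values at the design points, with variance $cn^{-2H}$. There it has the same form, at level $1/n$, if we take $\phi_1$ proportional to $\psi$ and the other $\phi_j$ equal to zero. So, on the design,
\begin{equation}\label{eq:decomp}
X=R+\sum_{Q}\sum_{j\le n}\xi_{Qj}\phi_{Qj}+F_\infty,\qquad R=\xi_0+R^\circ .
\end{equation}
Here $R^\circ$ is the part with $t>r_0$, and $F_\infty$ collects the terms with $j>n$. Only $O(n)$ cells matter on $[0,1]$, and Lemma~\ref{lem:gauss}(a) gives $E\|F_\infty\|_*^2=o(1)$. From (\ref{eq:ref}) we also have
\begin{equation}\label{eq:R}
E\{R(s)-R(t)\}^2\le C|s-t|^{2H},\qquad E\{R^{(k)}(s)\}^2\le Cr_0^{2H-2k}\quad(k=1,2,3).
\end{equation}

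Put $x=R(1/2)$. Let $M$ be the maximum of $1$, the $|\xi_{Qj}|$ with $j\le n$, and
\[
\sup_{[0,1]}|R|,\qquad r_0^{k-H}\sup_{[0,1]}|R^{(k)}|\ \ (k=1,2),\qquad h^{-H}\sup_{|s-1/2|\le6h}|R(s)-x| .
\]
By (\ref{eq:R}) and Dudley's bound, $EM^2\le C\log n$.

Most error terms will be controlled by
\[
D_n=h^{1+2H}/r_0+\delta^{-2}h\sum_r r^{2H-1}.
\]
In Case A, $D_n\le C(h^{2H}+n^{-H})\log n$. In Case B, where $H>1/2$, $D_n\le C(\delta^{3/2}+\delta^{H-1/2})$. We can therefore fix $\epsilon>0$ so that $\ell=n^\epsilon$ satisfies $\ell^5D_n\to0$. In particular, $\ell^2h^H\to0$ and $\ell^2r_0^H/\delta\to0$.

\subsection{The prior}

The next lemma, proved in the Supplementary Material, supplies perturbations that imitate Gaussian noise.

\begin{lemma}\label{lem:mask}
There are laws $\nu_v$ on $[-\ell,\ell]$, $0\le v\le35\delta$, with second moments at most $C$ and the following properties.

(a) In Case A, $\int|t|\,\nu_v(dt)\le C$ and $\nu_0$ is the point mass at zero. In Case B, $\int|t|\,\nu_v(dt)\le C\delta\sqrt{\log n}$.

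(b) Let $\xi\sim N(0,1)$, $\vartheta\sim\nu_v$ and $\vartheta_0\sim\nu_0$ be independent, and let $K_{u,z}$ be the law of $\sqrt u\,\xi-z\vartheta_0$. Uniformly in $s\ge1/2$, $|z|\le2L$ and $v$, the law of $s\xi-z\vartheta$ is within total variation distance $O(n^{-3})$ of $K_{s^2+z^2v,\,z}$.
\end{lemma}

Draw independently $\tau$, uniform on $[\tau_0,4\tau_0]$, and $p=(p_0,p_1,p_2)$, uniform on $[1,10]\times[0,10]^2$. In Case A, also draw $\mu$ uniformly on $[-L,L]$. Put
\[
\bar\sigma=1+\delta\tau b,\qquad \bar w=1/\bar\sigma,\qquad \bar p=p_0+p_1b+p_2b^2 .
\]

Let $\mathcal T$ consist of the cells of level $r_0$ that meet $I=[1/2-5h,1/2+5h]$, together with all their descendants. It has at most $Ch/r$ cells of level $r$. Write $Q^*$ for the parent of $Q$. With $a=(\log n)^{-2}$ and independent standard normal $\eta_Q,\eta'_Q$, define on $\mathcal T$
\begin{equation}\label{eq:walk}
y'_Q=y'_{Q^*}+a\eta'_Q,\qquad y_Q=y_{Q^*}+ae^{y'_Q}\eta_Q .
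\end{equation}
For cells of level $r_0$ we set $y_{Q^*}=y'_{Q^*}=0$. The tree has depth $O(\log n)$, so with probability $1-o(1)$ all $|y_Q|$ and $|y'_Q|$ are at most $1/2$. Let $\bar y_Q$ be $y_Q$ clipped to $[-1/2,1/2]$, and put
\[
v_Q=\delta\{\bar p(t_Q)+p_0\bar y_Q\}/\bar\sigma(t_Q)^2\in(0,35\delta].
\]

Let $h_r=h+4(r_0-r)$. Call a cell of level $r$ \emph{active} if $|t_Q-1/2|\le h_r+r$. Active cells belong to $\mathcal T$. For these cells draw $\vartheta_{Qj}\sim\nu_{v_Q}$, $j\le n$, independently given $(v_Q)$. For the other cells put $\vartheta_{Qj}=0$. Define
\[
w_{r_0}=\bar w,\qquad w_{r/2}=w_r+\Theta_r,\qquad
\Theta_r=\sum_{Q\text{ of level }r}\ \sum_{j\le n}w_r(t_Q)\vartheta_{Qj}\phi_{Qj}.
\]
Finally, put $\sigma=1/w_{1/(2n)}$. This completes the prior, which is independent of $X$.

Since $h_{r/2}=h_r+2r$, induction shows that $w_r(s)=1$ for $|s-1/2|\ge h_r$. In particular, $w_r=1$ on the support of $\phi_{Qj}$ for every inactive $Q$ of level $r$. Each point meets at most three supports per level, so $\|\Theta_r\|_\infty\le C\ell r^H\|w_r\|_\infty$. As $\sum_r\ell r^H\to0$, we obtain the deterministic bounds
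\begin{equation}\label{eq:w}
|w_r-\bar w|\le C\ell r_0^H,\qquad |\Theta_r^{(k)}|\le C\ell r^{H-k},\qquad |(w_r-\bar w)^{(k)}|\le C\ell r^{H-k}.
\end{equation}
The second holds for $k=0,1,2$. The third holds for $k=1,2$, by summing the second over coarser levels.

Thus all $w_r$ and $\sigma$ take values in $[1/2,2]$, and $\|\sigma-\bar\sigma\|_\infty=o(\delta)$. By Lemma~\ref{lem:mask}(a) and the choice of $h$,
\[
\sum_rEV(\Theta_r)\le C\sum_r\frac hr\,r^H\sup_v\int|t|\,\nu_v(dt)\le Cc_1 .
\]
Since $V(\bar w)\le C\tau_0$, Markov's inequality gives
\begin{equation}\label{eq:inclass}
P(\sigma\notin\mathcal S)\le C(c_1+\tau_0).
\end{equation}

\subsection{A surrogate for the data}

Let $\iota=1$ in Case A and $\iota=0$ in Case B. Define
\[
G_{r_0}=R+\iota\tau xb,\qquad G_{r/2}=G_r+\Gamma_r,\qquad
\Gamma_r=\sum_{Q\text{ of level }r}\ \sum_{j\le n}\zeta_{Qj}\phi_{Qj},
\]
where, for $Q$ of level $r$,
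\[
\zeta_{Qj}=\sigma_Q\xi_{Qj}-z_Q\vartheta_{Qj},\qquad\sigma_Q=1/w_r(t_Q),\qquad z_Q=G_r(t_Q).
\]
For inactive cells, $\zeta_{Qj}=\xi_{Qj}$. The surrogate is $\tilde Z=\mu+G_{1/(2n)}$. We claim that
\begin{equation}\label{eq:surrogate}
\dtv\{(\tau,Z),(\tau,\tilde Z)\}\le C\tau_0+o(1).
\end{equation}

On $[0,1]$ we have $|\Gamma_r|\le Cr^H(M+\ell\|G_r\|_\infty)$, so $|G_r|\le CM$ by induction. As for (\ref{eq:w}), and with the same ranges of $k$,
\begin{equation}\label{eq:G}
|G_r-G_{r_0}|\le C\ell Mr_0^H,\quad |\Gamma_r^{(k)}|\le C\ell Mr^{H-k},\quad |(G_r-\iota\tau xb)^{(k)}|\le C\ell Mr^{H-k}.
\end{equation}
The coefficients were chosen so that $w_r(t_Q)(\zeta_{Qj}+z_Q\vartheta_{Qj})=\xi_{Qj}$. Therefore
\[
w_{r/2}G_{r/2}-w_rG_r=\sum_{Q,j}\xi_{Qj}\phi_{Qj}+F_r ,
\]
where the sum is over level $r$ and
\[
F_r=\sum_{Q\text{ active},\,j}\Big[\{w_r-w_r(t_Q)\}\zeta_{Qj}+\{G_r-G_r(t_Q)\}w_r(t_Q)\vartheta_{Qj}\Big]\phi_{Qj}+\Theta_r\Gamma_r .
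\]
Also $\bar wG_{r_0}=R+\bar F$, with $\bar F=(\bar w-1)(R-\iota x)$. Summing over levels and using (\ref{eq:decomp}), we get on the design
\[
\tilde Z=\mu+\sigma(X+F),\qquad F=\bar F+\sum_rF_r-F_\infty .
\]
The functions $\bar F$ and $F_r$ vanish outside $I$. We bound them with Lemma~\ref{lem:gauss}(a).

\emph{The term $\bar F$.} Use (\ref{eq:R}) and the scale $r_0$. This gives
\[
E\|(\bar w-1)(R-x)\|_*^2\le Chr_0^{-1-2H}(\tau_0\delta h^H)^2\le C\tau_0^2\delta^{3/2-H}\le C\tau_0^2 .
\]
In Case B there is also the term $(\bar w-1)x$. At scale $h$ it contributes $C\tau_0^2\delta^2h^{-2H}=C\tau_0^2$.

\emph{The smooth part of $F_r$.} Let $F'_r$ be the sum over active cells in $F_r$, with $w_r$ replaced by $\bar w$ and $G_r$ by $\iota\tau xb$ inside the braces. The first bound in (\ref{eq:G}) gives $Ez_Q^2\le C$. The conditional second moment of $\vartheta_{Qj}$ is bounded, so $E\zeta_{Qj}^2\le C$ and $E(x\vartheta_{Qj})^2\le C$. Across the support of $\phi_{Qj}$, the functions $\bar w$ and $\tau b$ vary by at most $C\tau_0r/h$, and $r^k$ times their $k$th derivatives obey the same bound for $k=1,2$. Lemma~\ref{lem:gauss}(a) thus applies with $B=C\tau_0r^{1+H}/h$, and gives
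\[
E\|F'_r\|_*^2\le C\tau_0^2\,r/h .
\]

\emph{The rest of $F_r$.} By (\ref{eq:w}) and (\ref{eq:G}), $|(F_r-F'_r)^{(k)}|\le C\ell^2Mr^{2H-k}$ for $k\le2$. Hence
\[
E\|F_r-F'_r\|_*^2\le C\ell^4(\log n)\,hr^{2H-1}.
\]

By Minkowski's inequality,
\[
(E\|F\|_*^2)^{1/2}\le C\tau_0+C\ell^2(\log n)D_n^{1/2}+o(1)=C\tau_0+o(1).
\]
Given all the prior variables, $F$ is linear in $(R,\xi_{Qj})$, so $(X,F)$ is centered Gaussian. Lemma~\ref{lem:gauss}(b), applied conditionally, and Jensen's inequality prove (\ref{eq:surrogate}).

\subsection{What the surrogate reveals}

Define
\[
q_0=x^2p_0,\qquad q_1=2\tau+x^2p_1,\qquad q_2=\delta\tau^2+x^2p_2,\qquad
S=(\mu+R,\ \iota\tau x,\ q_0,q_1,q_2).
\]
Condition on $(\mu,\tau,p,R)$. Suppose that $L/4\le x\le L$ and that the terms of $M$ involving $R$ are at most $\ell$. We claim that, uniformly in such values,
\begin{equation}\label{eq:reveal}
\text{the conditional law of }\tilde Z\text{ is within }o(1)\text{ of a law }\Pi_S\text{ depending only on }S .
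\end{equation}
Let $\mathcal E$ be the event that $M\le\ell$ and that all $|y_Q|,|y'_Q|\le1/2$. Its conditional probability is $1-o(1)$.

By Lemma~\ref{lem:mask}, the relevant variance in an active cell is $u_Q=\sigma_Q^2+z_Q^2v_Q$. For $Q\in\mathcal T$, put $x_Q=z_Q/\bar\sigma(t_Q)$ and
\[
\varrho_Q=q_0^{-1}\Big[\delta^{-1}\{\sigma_Q^2-\bar\sigma(t_Q)^2\}+(x_Q^2-x^2)\,\bar p(t_Q)\Big].
\]
Define also
\[
\tilde y_Q=(x_Q/x)^2y_Q+\varrho_Q,\qquad \tilde y'_Q=y'_Q+2\log(x_Q/x).
\]
On $\mathcal E$, direct substitution gives
\begin{equation}\label{eq:u}
u_Q=1+\delta\{q_0+q_1b(t_Q)+q_2b(t_Q)^2+q_0\tilde y_Q\}.
\end{equation}
Moreover, $(\tilde y,\tilde y')$ satisfies the same recursion (\ref{eq:walk}), with $\eta',\eta$ replaced by
\begin{align}
\tilde\eta'_Q&=\eta'_Q+2a^{-1}\log(x_Q/x_{Q^*}),\label{eq:shift1}\\
\tilde\eta_Q&=\eta_Q+a^{-1}e^{-\tilde y'_Q}\big\{(x_Q^2-x_{Q^*}^2)\,y_{Q^*}/x^2+\varrho_Q-\varrho_{Q^*}\big\}.\label{eq:shift2}
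\end{align}
For cells of level $r_0$ we set $x_{Q^*}=x$ and $\varrho_{Q^*}=0$. The factor $e^{y'_Q}$ in (\ref{eq:walk}) is there for this purpose: it turns the multiplier $(x_Q/x)^2$ into a shift.

We now bound the shifts on $\mathcal E$. Write
\[
G_r/\bar\sigma-x=(G_r-\iota\tau xb-x)\,\bar w+(1-\iota)\,x\,(\bar w-1).
\]
By (\ref{eq:G}), this function is $O(\ell^2h^H)$ on $|s-1/2|\le6h$. There it has derivative $O(\ell^2r^{H-1})$, and it changes by $O(\ell^2r^H)$ from level $2r$ to level $r$. In particular, $x_Q=x+o(1)$, $|z_Q|\le2L$, and $\tilde y'_Q$ is bounded.

By (\ref{eq:w}), the function $w_r^{-2}-\bar\sigma^2$ vanishes for $r=r_0$, has derivative $O(\ell r^{H-1})$, and changes by $O(\ell r^H)$ between levels. Finally, $|t_Q-t_{Q^*}|=r/2$, $|\bar p'|\le C/h$ and $h^{H-1}\le r^{H-1}$. The shifts in (\ref{eq:shift1}) and (\ref{eq:shift2}) are therefore at most
\[
Ca^{-1}\ell^2h^H\ \text{ at level }r_0,\qquad Ca^{-1}\ell^2r^H/\delta\ \text{ at level }r<r_0 .
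\]
The squares of these bounds sum over $\mathcal T$ to at most $Ca^{-2}\ell^4D_n=o(1)$. Replace a shift by zero whenever it is undefined or exceeds its bound. This changes nothing on $\mathcal E$.

Generate the variables from coarse levels to fine. Within a level, generate first the $\eta'_Q$, then the $\eta_Q$, and then the pairs $(\xi_{Qj},\vartheta_{Qj})$. The quantities $\sigma_Q$ and $z_Q$ depend only on coarser levels. Each shift is thus determined before the variable that it shifts is drawn.

For an active cell with $|z_Q|\le2L$, Lemma~\ref{lem:mask}(b) puts the law of $\zeta_{Qj}$ given its past within $O(n^{-3})$ of $K_{u_Q,z_Q}$. By maximal coupling on an enlarged space, there are uniform variables $U_{Qj}$, each independent of its past, such that $\zeta_{Qj}$ is the $U_{Qj}$-quantile of $K_{u_Q,z_Q}$ except with probability $O(n^{-3})$. If $|z_Q|>2L$, draw $U_{Qj}$ independently. There are $O(n^2)$ pairs $(Q,j)$, so the total probability of failure is $o(1)$.

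Let $N$ be the array consisting of the $\tilde\eta'_Q$, the $\tilde\eta_Q$, the $U_{Qj}$, and the $\xi_{Qj}$ of inactive cells. With probability $1-o(1)$, $\tilde Z$ is a fixed function of $(S,N)$, computed as follows.
\begin{enumerate}
\item $S$ gives the starting function $\mu+G_{r_0}$.
\item The recursion (\ref{eq:walk}) gives $\tilde y$, and then (\ref{eq:u}) gives every $u_Q$.
\item The $\zeta_{Qj}$ are obtained level by level as quantiles. In Case A, $K_{u,z}$ does not depend on $z$. In Case B, $\mu=0$, so $z_Q$ is a value of the partial sum already computed.
\end{enumerate}
By the chain rule and convexity, the Kullback--Leibler divergence of $N$ from an array of independent standard normal and uniform variables is at most half the sum of the squared shift bounds. This is $o(1)$. Pinsker's inequality now proves (\ref{eq:reveal}).

\subsection{Pairing the parameters}

Condition on $R^\circ$ only. Then $R=x+R^\circ-R^\circ(1/2)$, and $x\sim N\{R^\circ(1/2),1\}$ is independent of $(\mu,\tau,p)$. With probability at least $1/2$, we have $|R^\circ(1/2)|\le C$ and the condition on $R$ in (\ref{eq:reveal}) holds for every $x\in[L/4,L]$. Fix such an $R^\circ$.

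The vector $\pi=(\mu,x,\tau,p)$ then has density at least $c/\tau_0$ on
\[
\mathcal B=[-L,L]\times[L/4,L]\times[\tau_0,4\tau_0]\times[1,10]\times[0,10]^2 .
\]
In Case B the coordinate $\mu$ is omitted, here and below. On the smaller box
\[
\mathcal B_0=[-L,0]\times[L/2,L]\times[\tau_0,2\tau_0]\times[1,2]^3,
\]
define a map $\Phi(\pi)=\pi'$ by $\tau'=2\tau$ and
\[
x'=x/2,\quad\mu'=\mu+x/2\quad\text{in Case A},\qquad\qquad x'=x\quad\text{in Case B}.
\]
Choose $p'$ so that $q_0,q_1,q_2$ are unchanged. Then $p'=4p+O(\tau_0)$ in Case A and $p'=p+O(\tau_0)$ in Case B, with no error term in the coordinate $p_0'$. For small $\tau_0$, $\Phi$ maps $\mathcal B_0$ injectively into $\mathcal B$. Its Jacobian is $64$ in Case A and $2$ in Case B, and it preserves $S$.

Let $e(\pi)$ be the conditional probability that $|\hat\tau(\tilde Z)-\tau|\ge\tau_0/2$. Since $\tau'-\tau\ge\tau_0$, (\ref{eq:reveal}) gives $e(\pi)+e\{\Phi(\pi)\}\ge1-o(1)$ on $\mathcal B_0$. Hence
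\[
\int_{\mathcal B}e\ \ge\ \frac12\int_{\mathcal B_0}(e+e\circ\Phi)\ \ge\ c\tau_0 .
\]
It follows that $P\{|\hat\tau(\tilde Z)-\tau|\ge\tau_0/2\}\ge c_0$, where $c_0>0$ does not depend on $\tau_0$ or $c_1$.

Recall that $\|\sigma-\bar\sigma\|_\infty=o(\delta)$. By (\ref{eq:inclass}) and (\ref{eq:surrogate}), the probability in Proposition~\ref{prop:hide} is at least $c_0-C(\tau_0+c_1)-o(1)$. Choosing $\tau_0$ and $c_1$ small completes the proof. \qed

\section{Summary and Future Work}\label{sec:summary}

For Gaussian errors with a known spectral density satisfying (\ref{eq:spec}), difference-based estimation extends from smooth variance functions to those of bounded variation. With an unknown mean, the estimator $\hat\sigma^A$ attains the minimax order, so no likelihood method can improve on its rate. The exponent $2/3$ of the independent case survives exactly when $\alpha\le2/3$. With a known mean it survives exactly when $\alpha\le1$.

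For a known mean and $\alpha\ge1$, our bounds differ by a power of $\log n$, and we have not closed this gap. We have also not determined the optimal pointwise rate for $\alpha\le1$. Both estimators use $L$ and the correlation function, and adaptation to these is open.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
(a) For coefficients $a_i$, put $\mathsf A(\omega)=\sum_ia_ie^{\mathrm i\omega s_i}$. Then
\[
\sum_ia_ig_i=(2\pi)^{-1}\int\hat g\,\mathsf A,\qquad E\Big|\sum_ia_iX_i\Big|^2=\int|\mathsf A|^2f .
\]
By duality and the Cauchy--Schwarz inequality, $\|g\|_*^2\le C\int|\hat g|^2/f$. Moreover,
\[
1/f(\omega)\le C(1+|\omega|)^{1+2H}\le Cr^{-1-2H}(1+r^4\omega^4).
\]
Plancherel's identity gives $\|g\|_*^2\le Cr^{-1-2H}\int(|g|^2+r^4|g''|^2)$. Take expectations.

(b) After a linear transformation we may assume $\Sigma=\mathrm{Id}$. Put $t^2=E|F|^2$. In the Frobenius norm, $\|EXF^\top\|\le t$ by Bessel's inequality, and $\|EFF^\top\|\le t^2$. So the covariance of $X+F$ is within $2t+t^2$ of $\mathrm{Id}$. For $t\le1/5$, the Kullback--Leibler divergence is then at most $Ct^2$, and Pinsker's inequality applies. For larger $t$ the claim is trivial.
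\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
It suffices to construct laws on $\mathbb R$ with the stated properties and with all moments bounded uniformly in $n$ and $v$. Conditioning them on $[-\ell,\ell]$ then changes them by less than any power of $n$, and does not increase absolute moments. In Case A take $N(0,v)$, for which (b) is exact.

In Case B, let $\chi:\mathbb R\to[0,1]$ be even, smooth and compactly supported, with $\chi=1$ on $[-1,1]$. Let $k$ be the real, even Schwartz function with Fourier transform $-\omega^2\chi(\omega)/2$. Put $k_\Omega(t)=\Omega^3k(\Omega t)$, where $\Omega=C_0\sqrt{\log n}$. Let $\nu_v$ be the compound Poisson law with L\'evy density
\[
35\delta|k_\Omega|+vk_\Omega\ge0 .
\]
It is symmetric, and its first absolute moment is at most $C\delta\Omega$. Its cumulant of order $j\ge2$ is at most $C_j\delta\Omega^{2-j}$, so all its moments are bounded. Since $\int k_\Omega=0$,
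\[
\hat\nu_v(\omega)=\hat\nu_0(\omega)\exp\{-v\omega^2\chi(\omega/\Omega)/2\}.
\]
The difference of the two laws in (b) is therefore the law of $-z\vartheta_0$ convolved with a function whose Fourier transform is
\[
\Psi(\omega)=e^{-s^2\omega^2/2}\Big\{e^{-vz^2\omega^2\chi(z\omega/\Omega)/2}-e^{-vz^2\omega^2/2}\Big\}.
\]
Now $\Psi$ vanishes for $|\omega|\le\Omega/(2L)$, and elsewhere $|\Psi|+|\Psi'|\le Ce^{-\omega^2/32}$. By the Cauchy--Schwarz inequality and Plancherel's identity, that function has $L^1$ norm at most
\[
C(\|\Psi\|_2+\|\Psi'\|_2)\le Ce^{-c\Omega^2}.
\]
This is $O(n^{-3})$ when $C_0$ is large.
\end{proof}

\section*{References}
\begin{description}
\item Anderes, E. B. and Stein, M. L. (2011). Local likelihood estimation for nonstationary random fields. \emph{J. Multivariate Anal.} 102, 506--520.
\item Bony, J.-M. (1981). Calcul symbolique et propagation des singularit\'es pour les \'equations aux d\'eriv\'ees partielles non lin\'eaires. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 14, 209--246.
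\item Brown, L. D. and Levine, M. (2007). Variance estimation in nonparametric regression via the difference sequence method. \emph{Ann. Statist.} 35, 2219--2232.
\item Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. \emph{Ann. Statist.} 26, 879--921.
\item Hall, P. and Carroll, R. J. (1989). Variance function estimation in regression: the effect of estimating the mean. \emph{J. R. Stat. Soc. B} 51, 3--14.
\item Jacod, J. and Rei\ss, M. (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. \emph{Ann. Statist.} 42, 1131--1144.
\item Kim, E. J. and Zhu, Z. (2016). One-dimensional nonstationary process variance function estimation. arXiv:1605.06579.
\item Liu, Y. (2026). Volatility of volatility and leverage under infinite-variation jumps: a square-root law. arXiv:2612.00542.
\item Madrid Padilla, O. H. (2022). Variance estimation in graphs with the fused lasso. arXiv:2207.12638.
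\item Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. \emph{Ann. Statist.} 25, 387--413.
\item Munk, A. and Schmidt-Hieber, J. (2010). Lower bounds for volatility estimation in microstructure noise models. arXiv:1002.3045.
\item Skorokhod, A. V. and Yadrenko, M. I. (1973). On absolute continuity of measures corresponding to homogeneous Gaussian fields. \emph{Theory Probab. Appl.} 18, 27--40.
\item Stein, M. L. (2004). Equivalence of Gaussian measures for some nonstationary random fields. \emph{J. Statist. Plann. Inference} 123, 1--11.
\item Todorov, V. and Tauchen, G. (2012). The realized Laplace transform of volatility. \emph{Econometrica} 80, 1105--1127.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36, 646--664.
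\item Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. \emph{J. Amer. Statist. Assoc.} 99, 250--261.
\end{description}

\end{document}
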